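# Equilibria reproduce the mean-field chaotic state of large, random neuronal networks at moderate, but not at strong, coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the equilibria of a balanced threshold-linear network with independent Gaussian weights reproduce its chaotic activity neuron by neuron. By chaotic activity we mean any stationary state, or long stretch of trajectory, with the statistics of the chaotic solution of dynamical mean-field theory. We prove that such stretches exist, but not that random initial conditions lead to them. If the standard deviation of the weights satisfies $\sqrt2<\sigma\le5/2$, the answer is yes with probability tending to one. There is a set of exact equilibria over which almost every neuron, and almost every pair of neurons, is distributed as it is over time. We determine the exponential growth rate of the largest such set. If $\sigma\ge30$, the answer is no: not one equilibrium has the mean-field distribution of activity.

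---

A dynamical system with many degrees of freedom is hard to integrate, and one would like to understand it through its equilibria. For random neuronal networks, this program goes back to Wainrib and Touboul [1]. They connected the transition to chaos [2] with a proliferation of saddles. The counting has since advanced a great deal. The mean number of equilibria is known rigorously for bounded activation functions [3], and concentration is known for some spherical models [4]. Typical numbers have been computed with replicas [5,6].

What the equilibria say about the dynamics is less clear. In the network studied in [7], the trajectory and the most numerous equilibria lie on different shells. In the model of [8], exponentially many equilibria share two order parameters with the attractor, but they are not the dominant ones. Yang, La Camera and Mongillo [9] studied a balanced threshold-linear network. From a replica computation and simulations at $\sigma=5/2$, they concluded that the attractor lies within the region occupied by the equilibria. The analytical comparisons in these works involve a few scalar quantities.

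In this letter, we compare equilibria and dynamics one neuron at a time, and we do so rigorously. Is the distribution of a neuron's activity over time also its distribution over some set of equilibria, the same set for all neurons?

The model is that of [9]. Let $\phi(x)=\max(x,0)$ act componentwise, and write $[x]=N^{-1}\sum_ix_i$. Then

$$\dot x=\mathbf v(x)\equiv-x+\sqrt N\,\big(1-[\phi(x)]\big)\mathbf 1+A\phi(x),\qquad x\in\mathbb R^N, \tag{1}$$

where the $A_{ij}$ are independent $\mathcal N(0,\sigma^2/N)$. We write $|x|$ for the Euclidean norm and put $\|x\|=|x|/\sqrt N$. The empirical law of $(x_i,y_i,\dots)$ over neurons is $\operatorname{hist}(x,y,\dots)$, and $W_2$ is the quadratic Wasserstein distance. "W.h.p." means with probability tending to one as $N\to\infty$.

For $\sigma>\sqrt2$, dynamical mean-field theory (DMFT) describes a neuron by a stationary Gaussian process $X(t)$ with mean $\mu$ and variance $\Delta_0$ [2,9,10]. Put $\theta=-\mu/\sqrt{\Delta_0}$. Let $K(c)=E\,\phi(z-\theta)\phi(z'-\theta)$ for standard Gaussians $z,z'$ with correlation $c$. The autocorrelation of $X$ obeys $\ddot c=c-\sigma^2K(c)$ and decays from $1$ to $c_*\in(0,1)$, where

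$$E\phi(X)=1,\qquad \sigma^2K(c_*)=c_*,\qquad \int_{c_*}^1\big(\sigma^2K(c)-c\big)\,dc=0. \tag{2}$$

These equations have exactly one solution (Lemma 1). Thus $X=\Omega+sz$. The frozen part $\Omega$ has law $\mathcal N(\mu,\Delta_\infty)$ with $\Delta_\infty=c_*\Delta_0$, and the fluctuating part has variance $s^2=\Delta_0-\Delta_\infty$. We set

$$m(a)=E\phi(a+sz),\qquad f=P(X>0),\qquad V=E\phi(X)^2-E\,m(\Omega)^2 .$$

We compare two probability measures on phase space through their two-neuron marginals:

$$d(\pi,\pi')^2=\frac1{N(N-1)}\sum_{i\ne j}W_2^2(\pi_{ij},\pi'_{ij}). \tag{3}$$

Neurons keep their labels in this comparison. Let $\gamma_a=\mathcal N(a,s^2I_N)$. We call a probability measure $\pi$ with centroid $\bar x=E_\pi x$ a **$\delta$-state** if

$$W_2\big(\operatorname{hist}(\bar x),\mathcal N(\mu,\Delta_\infty)\big)\le\delta,\qquad d(\pi,\gamma_{\bar x})\le\delta,\qquad \|E_\pi\mathbf v\|\le\delta .$$

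The first two conditions are what DMFT predicts for the attractor. The third holds for invariant measures, and for long occupation measures of bounded trajectories.

The definition does not say which neuron has which mean. The connectivity does. Consider the iteration

$$\omega^{t+1}=\mu\mathbf 1+Am^t,\qquad m^0=\sigma^{-1}\sqrt{\Delta_\infty}\,\mathbf 1,\qquad m^t=m(\omega^t)\quad(t\ge1), \tag{4}$$

and let $\omega=\omega^{k_N}$, where $k_N\to\infty$ sufficiently slowly.

**Theorem 1.** *Let $\sigma>\sqrt2$.*

*(a) For every $\delta>0$ and every sufficiently large $L$, w.h.p. Eq. (1) has a trajectory whose occupation measure on $[0,L]$ is a $\delta$-state. Along it, $\operatorname{hist}(x(t),x(t'))$ converges to the law of $(X(t),X(t'))$, uniformly in $t,t'\le L$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. every $\delta$-state $\pi$ satisfies $d(\pi,\gamma_\omega)\le\varepsilon$.*

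So a sample network has essentially one mean-field state. Our main result is that this state can be built from equilibria. Let $h(t)=\frac12(t-1-\log t)$ and

$$\Sigma_{\rm D}=\zeta-h(\chi),\qquad \zeta=f\,h\Big(\frac1{\sigma^2f}\Big),\qquad \chi=\frac{s^2}{\sigma^2V}. \tag{5}$$

Here $\zeta$ is the Jacobian term of [9]. Since $\sigma^2V=s^2+E\dot X^2$, the term $h(\chi)$ is the cost of imitating a moving system by points at rest.

**Theorem 2.** *Let $\sqrt2<\sigma\le5/2$. Then $\Sigma_{\rm D}>0$. For every $\varepsilon>0$ and all sufficiently small $\delta>0$, the following hold w.h.p.*

*(a) There is a set of at least $e^{N(\Sigma_{\rm D}-\varepsilon)}$ equilibria whose uniform measure $\pi_{\rm eq}$ is a $\delta$-state, and $d(\pi_{\rm eq},\pi)\le\varepsilon$ for every $\delta$-state $\pi$.*

*(b) No set of more than $e^{N(\Sigma_{\rm D}+\varepsilon)}$ equilibria has a uniform measure that is a $\delta$-state.*

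In particular, the vector of mean firing rates of any $\delta$-state is within $\varepsilon$ of the convex hull of the equilibrium rates, in the norm $\|\cdot\|$. The count is quenched: it holds in typical samples, with no replica ansatz. Near the transition, $\Sigma_{\rm D}\sim\frac{17}{144}(\sigma/\sqrt2-1)^2$.

The inclusion in the convex hull concerns averages and cannot hold pointwise. At an equilibrium, each rate is at least the neuron's total input. These inequalities are linear in the rates, so they hold on the convex hull. A trajectory violates them whenever the rate of some active neuron is increasing.

The correspondence also depends on the coupling.

**Theorem 3.** *Let $\sigma\ge30$. There is $\delta>0$ such that w.h.p. no equilibrium $x$ satisfies $W_2(\operatorname{hist}(x),\mathcal N(\mu,\Delta_0))\le\delta$, and every probability measure on equilibria is at distance $d\ge\delta$ from every $\delta$-state.*

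The proof of Theorem 2(a) has three steps.

1. We condition on the iteration (4) and compute two moments, following the strategy of [11,12]. At the static mean-field solution, where $\chi=1$, replicas show that quenched and annealed counts agree [5]. The chaotic solution has $\chi<1$ and needs a new inequality. We derive it from a transport inequality and the third equation in (2).
2. The moments agree only on the exponential scale, which yields an exponentially small probability. We therefore couple a typical network to a favorable one, remove the few equations in which they differ, and restore these one at a time. The coupling is a variant of Marton's [13], and adding constraints one at a time is familiar from the perceptron [14,15].
3. We show that the resulting approximate solutions lie next to exact ones.

In summary, the equilibria contain a faithful copy of the one- and two-neuron statistics of the mean-field chaotic state for $\sqrt2<\sigma\le5/2$, and none for $\sigma\ge30$. Three limitations remain. We do not locate the change of behavior between these ranges. We do not prove that random initial conditions relax to the DMFT solution, which [9] takes as given. Finally, the equilibria are selected using the DMFT parameters, so the theorem represents the dynamics without replacing Eq. (2).

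---

# Supplemental Material

## 1. The model

### 1.1 Preliminaries

Throughout, $\sigma>\sqrt2$, $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2)$, and $G$ is a matrix of independent standard Gaussians. We write $\mathbb E$ for disorder averages. We freely use Gaussian concentration and the bound $\|A\|_{\rm op}\le3\sigma$, which holds w.h.p. We also use four facts.

**(F1)** $W_2^2(\nu,\mathcal N(a,b^2))\le2b^2\,\mathrm{KL}(\nu\|\mathcal N(a,b^2))$ for every law $\nu$ on $\mathbb R$ [16].

**(F2)** For a deterministic $n\times n$ matrix $B$, $P(\|(B+G)^{-1}\|_{\rm op}\ge t)\le2.35\sqrt n/t$ [17].

**(F3)** $\mathbb E\det(B+tG)^2=\sum_jj!\,t^{2j}e_{n-j}(B^{\!\top}B)$, where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues. This follows by expanding in the minors of $G$, which are uncorrelated; see also [3].

**(F4) Freezing parameters.** Suppose $|a-a'|\le\varsigma/N$ and $|\varsigma-\varsigma'|\le\varsigma/N$. In dimension at most $N$, the density of $\mathcal N(a,\varsigma^2I)$ is then at most a constant times that of $\mathcal N(a',(1+2/N)^2\varsigma'^2I)$. Indeed, $|x-a|^2\ge|x-a'|^2/(1+1/N)-N|a-a'|^2$. When a mean and a variance depend on the integration variable through finitely many parameters, we may therefore fix these on a fine grid and sum over the grid.

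Almost surely, each orthant contains at most one equilibrium, and no equilibrium has a zero coordinate. The reason is that the coordinates of the candidate in each orthant are nonzero rational functions of $A$.

### 1.2 The mean-field solution

Let $M_j=E\phi(z-\theta)^j$ for $j\ge1$, and $M_0=f$. Then $M_{j+1}=jM_{j-1}-\theta M_j$ for $j\geq1$. Gaussian integration by parts gives

$$K'(c)=P(z>\theta,\,z'>\theta),\qquad K''(c)=\frac{e^{-\theta^2/(1+c)}}{2\pi\sqrt{1-c^2}}. \tag{S1}$$

**Lemma 1.** *For each $\sigma>\sqrt2$, Eq. (2) has a unique solution. Its threshold $\theta$ is positive and increases with $\sigma$. Moreover*

$$\lambda\equiv\sigma^2K'(c_*)<1,\qquad \sigma^2f>\sigma^2M_2>1,\qquad \sigma^2K(c)\ge c\ \text{ on }[0,c_*].$$

*Proof.* The first equation only fixes $\Delta_0$. The function $cK'-K$ increases on $[0,1]$ from $-M_1^2$ to $\theta M_1$. If $\theta\le0$, then $c/K$ is strictly increasing, and the last two equations are incompatible.

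If $\theta>0$, then $c/K$ increases up to some $c_t<1$ and decreases afterwards. Eliminating $\sigma$ gives $g(c_*)=0$, where

$$g(c)=\frac c{K(c)}\int_c^1K-\frac{1-c^2}2,\qquad g'(c)=\Big(\frac cK\Big)'\int_c^1K .$$

Since $g(0)<0=g(1)$, there is exactly one root in $(0,1)$, and it lies below $c_t$. This gives the first and third inequalities. The convex function $\sigma^2K(c)-c$ is negative just above $c_*$ and has zero integral over $[c_*,1]$. Hence $\sigma^2M_2=\sigma^2K(1)>1$. Also $f=M_2+\theta M_1>M_2$.

Differentiating the third equation of (2) in $\theta$ gives $(\sigma^2)'\int_{c_*}^1K=-\sigma^2\int_{c_*}^1\partial_\theta K>0$. Finally, $1/M_2<\sigma^2\le\max c/K$. So $\sigma\to\sqrt2$ and $c_*\to1$ as $\theta\to0$, while $\sigma\to\infty$ as $\theta\to\infty$. ∎

Let $\psi(\Omega,z)=(\phi(\Omega+sz)-m(\Omega))/\sqrt V$. It has unit variance and is $\sigma\sqrt\chi$-Lipschitz in $z$. For $z,z'$ with correlation $r$, the Hermite expansion in $z$ gives

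$$T(r)\equiv E\psi(\Omega,z)\psi(\Omega,z')=\frac{K(c_*+(1-c_*)r)-K(c_*)}{K(1)-K(c_*)}=\sum_{n\ge1}a_nr^n,$$

with $a_n\ge0$ and $T(1)=1$. The third equation of (2) becomes $\chi=2\int_0^1T$. With $\kappa=1-\chi$, we obtain

$$\kappa=\int_0^1t(1-t)T''(t)\,dt>0,\qquad T'(0)=\chi\lambda,\qquad T'(1)=\chi\sigma^2f. \tag{S2}$$

**Lemma 2.** *If $\sigma\le5/2$, then $\kappa<0.18$, $\Sigma_{\rm D}>0$, and*

$$r-T(r)\ge\tfrac53\,\kappa\,r(1-r^2)\qquad(0\le r\le1). \tag{S3}$$

*Proof.* We have $M_2>0.16$, whereas $M_2<0.116$ at $\theta=0.8$. Hence $\theta^2<\log2$.

Put $w(c)=e^{-\theta^2/(1+c)}/\sqrt{1+c}$. Its logarithm is concave in $1/(1+c)$, and $w(0)\ge w(1)$. Thus $w(1)\le w(c)\le w(1)\sqrt{2/(1+c)}$ on $[0,1]$. Since $c_*+(1-c_*)t\ge t$, Eq. (S1) gives a constant $b_0>0$ with

$$\frac{b_0}{\sqrt{1-t}}\le T''(t)\le\frac{\sqrt2\,b_0}{\sqrt{1-t^2}}\qquad(0\le t<1).$$

By the upper bound and (S2), $\kappa\le\sqrt2(1-\pi/4)b_0$. Integrating the lower bound twice, with zero boundary values, gives

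$$r-T(r)\ge\frac{4b_0}3\Big((1-r)-(1-r)^{3/2}\Big)\ge\frac{4.39\,\kappa\,r(1-r)}{1+\sqrt{1-r}}.$$

This implies (S3), because $(1+r)(1+\sqrt{1-r})\le2.632$; the maximum is at $\sqrt{1-r}=(\sqrt7-1)/3$. It also implies $T'(1)\ge1+4.39\kappa$.

On the other hand, $K(c_*)<c_*K(1)$ and $\theta\phi(z-\theta)\le\phi(z)^2/4$. Therefore

$$T'(1)\le f/M_2=1+\theta M_1/M_2\le1+\sigma^2/8 .$$

It follows that $\kappa<0.18$.

Finally, $y=\sigma^2f\ge(1+4\kappa)/\chi$ by (S2). Hence

$$\zeta=\frac{y\log y-y+1}{2\sigma^2}\ge\frac{(y-1)^2}{4\sigma^2y}\ge\frac{25\kappa^2}{4\sigma^2\chi(1+4\kappa)}>\frac{\kappa^2}{4\chi}\ge h(\chi).\qquad∎$$

As $\sigma\downarrow\sqrt2$ we have $c_*\to1$, so $T''(t)\sim b_0/\sqrt{1-t}$ uniformly. Then $T'(1)-1\sim5\kappa$ and $y-1\sim6\kappa$. Also $\sigma^2M_2=c_*+(1-c_*)/\chi=1+o(\kappa)$. Expanding $M_2$ and $f$ to first order in $\theta$ gives $y-1\sim\sigma/\sqrt2-1$. Thus $\Sigma_{\rm D}\sim(\frac18-\frac1{144})(\sigma/\sqrt2-1)^2$.

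### 1.3 Pairs of samples and pairs of neurons

The function $d$ is a pseudometric with $d(\gamma_a,\gamma_b)=\sqrt2\|a-b\|$. For 1-Lipschitz $F$, we have $\|E_\pi F(x)-E_{\pi'}F(x)\|\le d(\pi,\pi')$.

**Lemma 3.** *Let $z,z'$ be independent samples from laws $\pi_N$ on $\mathbb R^N$.*

*(a) If $E\|z\|^2\to1$ and $\operatorname{hist}(z,z')\to\mathcal N(0,I_2)$ weakly in probability, then $d(\pi_N,\mathcal N(0,I_N))\to0$.*

*(b) Suppose $d(\pi_N,\mathcal N(0,I_N))\to0$. Let $a$ be a fixed number of deterministic vectors whose histograms each converge in $W_2$. Then $W_2(\operatorname{hist}(a,z),\operatorname{hist}(a)\otimes\mathcal N(0,1))\to0$ in probability.*

*Proof.* (a) For bounded continuous $F_1,F_2$,

$$N^{-2}\sum_{i,j}\big(EF_1(z_i)F_2(z_j)\big)^2=E\big([F_1(z)F_1(z')]\,[F_2(z)F_2(z')]\big).$$

This tends to the square of the limit of $N^{-2}\sum_{i,j}EF_1(z_i)F_2(z_j)$. So the marginal of a uniformly chosen pair of neurons tends weakly in probability to $\mathcal N(0,I_2)$. Its expected second moment converges too, which gives convergence of the mean of $W_2^2$.

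(b) For bounded Lipschitz $F$, the variable $[F(a,z)]$ has asymptotically the required mean and vanishing variance. This gives weak convergence. In particular $\|z\|^2\ge1-o(1)$ in probability. Since $E\|z\|^2\to1$, we get $\|z\|^2\to1$ in probability. ∎

## 2. Geometry of pairs of equilibria

Let $\nu_r$ be the law of $(\Omega,z,z')$ when $z,z'$ are standard Gaussians with correlation $r$, independent of $\Omega$. Let $\mathcal C$ be the set of laws $\nu$ with the same $(\Omega,z)$ and $(\Omega,z')$ marginals as $\nu_0$. It is compact in $W_2$.

Put $\rho(\nu)=E_\nu\psi(\Omega,z)\psi(\Omega,z')$. Given $\Omega$, the variable $\psi$ is bounded below but not above. So $\rho\neq-1$, and by compactness $\rho$ is bounded away from $-1$ on $\mathcal C$. The second moment in Section 4 is governed by

$$\mathcal D(\nu)=\mathrm{KL}(\nu\|\nu_0)+\frac12\log(1-\rho^2)+\frac{\chi\rho}{1-\rho^2}\big(\rho-E_\nu zz'\big).$$

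**Proposition 4.** *Let $\sigma\le5/2$. If $\nu\in\mathcal C$, $\rho(\nu)<1$ and $\nu\ne\nu_0$, then $\mathcal D(\nu)>0$.*

*Proof.* The case $\rho=0$ is clear. Suppose $\rho>0$. Let $\beta(t)=t/(1-t^2)$, and define $r\in(0,\rho)$ by $\beta(r)=\chi\beta(\rho)$. Changing the reference measure to $\nu_r$ cancels the term $E_\nu zz'$:

$$\mathcal D(\nu)=\mathrm{KL}(\nu\|\nu_r)-\int_r^\rho\big(\beta(t)-\beta(r)\big)\,dt .$$

Put $p=(\rho-r)/(1-r)$. Since $\beta$ is convex on $[0,1)$, the integral is at most

$$\tfrac12(\rho-r)\big(\beta(\rho)-\beta(r)\big)=\frac{\kappa rp}{2\chi(1+r)}. \tag{S4}$$

Apply (F1) conditionally on $(\Omega,z)$. We obtain a variable $z''$ such that $(\Omega,z,z'')$ has law $\nu_r$ and $E(z'-z'')^2\le2(1-r^2)\mathrm{KL}(\nu\|\nu_r)$. The corresponding $\psi,\psi',\psi''$ are unit vectors in $L^2$, and

$$E(\psi'-\psi'')^2\le2\chi\sigma^2(1-r^2)\,\mathrm{KL}(\nu\|\nu_r). \tag{S5}$$

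Put $q=\frac53\kappa r(1+r)$, so that $q<0.6$. Put $T_0=r-(1-r)q$. Then $E\psi\psi'=\rho$, and $E\psi\psi''=T(r)\le T_0$ by (S3). The angle between $\psi'$ and $\psi''$ is therefore at least $\alpha_0-\alpha_1$, where $\alpha_0=\arccos T_0$ and $\alpha_1=\arccos\rho$. Using $\cos\frac{\alpha_0+\alpha_1}2\ge\frac{T_0+\rho}2$, we find

$$E(\psi'-\psi'')^2\ge\frac{(\rho-T_0)^2}{\sin^2\frac{\alpha_0+\alpha_1}2}\ge\frac{(1-r)^2(p+q)^2}{(1-r^2)\big(1+\frac12(q-p)_+\big)}. \tag{S6}$$

We claim that $(p+q)^2>\frac{15}4pq\,(1+\frac12(q-p)_+)$. This is clear if $p\ge q$. If $p<q$, then

$$(p+q)^2-\tfrac{15}4pq=\tfrac54p(q-p)+(q-\tfrac32p)^2>\tfrac{15}8pq(q-p),$$

because $q<2/3$. Combining the claim with (S5) and (S6) gives

$$\mathrm{KL}(\nu\|\nu_r)>\frac{15pq}{8\chi\sigma^2(1+r)^2}=\frac{25}{4\sigma^2}\cdot\frac{\kappa rp}{2\chi(1+r)}.$$

For $\sigma\le5/2$, the right side is at least (S4).

Now let $\rho<0$. The integral is unchanged when $(\rho,r)$ is replaced by $(|\rho|,|r|)$. Also $T(r)\ge-T(|r|)$, because $a_n\ge0$. So the angle is at least the one used for $|\rho|$, and the same bounds apply. ∎

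## 3. The centroid

### 3.1 The iteration

Fix $k$. We call $(Am^0,\dots,Am^k)$ the *history*, and let $P$ be the orthogonal projection on the span of $m^0,\dots,m^k$. Each $m^t$ is determined by the earlier products. Hence, given the history,

$$A=AP+\frac\sigma{\sqrt N}\,GP^\perp \tag{S7}$$

in law, with $G$ independent of the history. This is the conditioning of [11]. No reaction term arises, because $A^{\!\top}$ is never used.

By (S7), induction and the law of large numbers, $\operatorname{hist}(\omega^1,\dots,\omega^{k+1})$ converges in $W_2$, in probability, to the law of a Gaussian vector $(\Omega^t)$. Its marginals are $\mathcal N(\mu,\Delta_\infty)$, and $\operatorname{Cov}(\Omega^{t+1},\Omega^{t'+1})=\lim\sigma^2[m^tm^{t'}]$. The limit is nondegenerate: if $(\Omega^1,\dots,\Omega^t)$ is, then $1,m(\Omega^1),\dots,m(\Omega^t)$ are linearly independent. Also, w.h.p. all entries of these iterates are at most $\log N$ in size.

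Covariances evolve by $\Delta\mapsto\sigma^2\Delta_0K(\Delta/\Delta_0)$. On $[-\Delta_\infty,\Delta_\infty]$, this map is a $\lambda$-contraction with fixed point $\Delta_\infty$. So for each fixed $t>k$, w.h.p.

$$\|\omega^t-\omega^k\|\le\eta\equiv3\sqrt{\Delta_\infty}\,\lambda^{(k-1)/2}. \tag{S8}$$

We let $k_N\to\infty$ so slowly that $\operatorname{hist}(\omega)\to\mathcal N(\mu,\Delta_\infty)$ and that (S8) holds for $\omega$ and every fixed $k$. When we condition on the history, we assume that it has the above properties and that $\|AP\|_{\rm op}\le3\sigma$.

### 3.2 Proof of Theorem 1(b)

Let $a$ be the centroid of a $\delta$-state $\pi$. Since $\|E_\pi\phi(x)-m(a)\|\le\delta$, we have $\|R(a)\|\le C\delta$, where

$$R(b)=b-\mu'\mathbf 1-Am(b)$$

and $\mu'$ is some multiple of $\delta$ with $|\mu'|\le C$. It suffices to exclude $\|a-\omega\|\ge\varepsilon/2$.

Let $\mathcal B$ be the set of $b$ with $W_2(\operatorname{hist}(b),\mathcal N(\mu,\Delta_\infty))\le\delta_1$ and $\|b-\omega^{k+1}\|\ge\varepsilon/4$. For fixed $\tau\le1$, put

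$$Y=\sum_{\mu'}\int_{\mathcal B}\prod_i\varphi_\tau(R_i(b))\,db .$$

*$Y$ is small.* Given the history, the expected integrand is the density at $b$ of $\mathcal N(\mu'\mathbf 1+Aw,\varsigma^2I)$. Here $w=Pm(b)$ and $\varsigma^2=\sigma^2\|P^\perp m(b)\|^2+\tau^2$. By (F4), we freeze $(w,\varsigma)$ at polynomial cost.

Under the frozen law, except with probability $e^{-\delta_1^2N/C}$, $\operatorname{hist}(\omega^{k+1},b)$ is within $\delta_1$ of a Gaussian law with covariance $\Delta=\sigma^2[m^kw]$. Suppose this holds for some $b\in\mathcal B$ compatible with the frozen parameters. Then

$$\Delta=\sigma^2[m^km(b)]+o(1)=\sigma^2\Delta_0K(\Delta/\Delta_0)+O(\delta_1+\eta).$$

The contraction property gives $\Delta=\Delta_\infty+O(\delta_1+\eta)$. For small $\delta_1$ and large $k$, this contradicts $\|b-\omega^{k+1}\|\ge\varepsilon/4$. Hence w.h.p. $Y\le e^{-c_1N}$, with $c_1>0$ independent of $\tau$ and $\delta$.

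*A determinant bound.* Let $J=I-A\operatorname{diag}(D)$, with $D\in[0,1]^N$ and $\sigma^2\|D\|^2\le(1+\lambda)/2$. We claim that for small fixed $\beta>0$, w.h.p. and for all such $D$,

$$\log\det(J^{\!\top}J+\beta I)\le C\sqrt\beta\,N. \tag{S9}$$

Take $t^2=\sqrt\beta/N$. Then $\beta^j\le j!\,t^{2j}e^{\sqrt\beta N}$, so (F3) gives

$$\mathbb E\det(J^{\!\top}J+\beta I)\le e^{\sqrt\beta N}\,\mathbb E\det(J+tG)^2 .$$

The matrix $J+tG-I$ has independent centered Gaussian entries, with variance $v_j$ in column $j$, and $\sum_jv_j\le1$. Expanding in principal minors, the last expectation is $\sum_jj!\,e_j(v)\le N+1$.

The left side of (S9) is a $\sigma/\sqrt\beta$-Lipschitz function of the standardized entries of $A$. A deviation of $\sqrt\beta N$ thus has probability at most $e^{-\beta^2N^2/C}$. This allows a union bound over those $D$ whose entries are multiples of $\beta$. Rounding $D$ down changes the left side by at most $3\sigma\sqrt\beta N$. This proves (S9).

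*A distant centroid makes $Y$ large.* Take $\tau=\beta^2$, $\delta=\beta^3$ and $D=m'(a)$. This $D$ is admissible for small $\beta$, because $\sigma^2Em'(\Omega)^2=\lambda$. Let $B=J^{\!\top}J+\beta I$ and $b=a+\tau\xi$, with $\xi\sim\mathcal N(0,B^{-1})$.

With probability at least $1/2$, we have $\xi^{\!\top}B\xi\le2N$ and $[\xi^4]\le12/\beta^2$. On this event, $\|R(b)/\tau-J\xi\|\le C\beta$, because $m''$ is bounded. If $\|a-\omega\|\ge\varepsilon/2$, then also $b\in\mathcal B$. The integrand of $Y$ is then at least $(\det B)^{-1/2}e^{-C\beta N}$ times the density of $b$. By (S9), $Y\ge\frac12e^{-C\sqrt\beta N}$. This is a contradiction for small $\beta$. ∎

## 4. Counting equilibria

### 4.1 Upper bounds

*Proof of Theorem 2(b).* Let $\mathcal U$ be the set of $x$ whose active fraction is within $\eta$ of $f$, and for which

$$\|x-\omega^k\|,\qquad [x-\omega^k],\qquad \|\phi(x)-m^k\|,\qquad \|P(\phi(x)-m^k)\|$$

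are within $2\eta$ of $s$, $0$, $\sqrt V$ and $0$, respectively. By Theorem 1(b) and Lemma 3(b), if $\delta$ is small given $k$, then w.h.p. every $\delta$-state gives $\mathcal U$ mass at least $1/2$. It suffices to count the equilibria in $\mathcal U$.

Condition on the history. By the Kac–Rice formula [18], applied in each open orthant, their expected number is

$$\int_{\mathcal U}p_{\mathbf v(x)}(0)\;\mathbb E\big(|\det\mathbf v'(x)|\ \big|\ \mathbf v(x)=0\big)\,dx ,$$

where $p_{\mathbf v(x)}$ is the density of $\mathbf v(x)$. By (S7), $\mathbf v(x)$ has independent coordinates of variance $\sigma^2V+O(\eta)$. Up to an error $O(\eta)$ in $\|\cdot\|$, its mean is $\omega^k-x$ plus a multiple of $\mathbf 1$. So the mean has norm at least $s-O(\eta)$. The volume of $\mathcal U$ is at most $(2\pi es^2)^{N/2}e^{O(\eta)N}$. Together, these give $\int_{\mathcal U}p_{\mathbf v(x)}(0)\,dx\le e^{-N(h(\chi)-O(\eta))}$.

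Let $S$ be the active set and $n=|S|$. Let $P_x$ project on the span of $m^0,\dots,m^k,\phi(x)$. Up to sign, the conditioned determinant is that of $B+\sigma N^{-1/2}(GP_x^\perp)_{SS}$, where $B+I$ has rank at most $k+3$ and norm $O(\sqrt N)$.

The determinant is linear in each row. By Jensen's inequality, replacing $GP_x^\perp$ by $G$ can only increase its second moment. By (F3), that moment is at most

$$N^{O(k)}\sum_j\frac{n!}{(n-j)!}\Big(\frac{\sigma^2}N\Big)^j\le N^{O(k)}\,n!\Big(\frac{\sigma^2}N\Big)^ne^{N/\sigma^2}=e^{2N(\zeta+O(\eta))}.$$

The expected count is thus at most $e^{N(\Sigma_{\rm D}+O(\eta))}$. Take $k$ large and apply Markov's inequality. ∎

*Proof of Theorem 3.* Repeat this computation with no history, on the set of $x$ whose histogram is $\delta$-close to $\mathcal N(\mu,\Delta_0)$. As $\delta\to0$, the bound on the exponent tends to

$$\Sigma_0=\zeta-h(\chi_0),\qquad\chi_0=1/(\sigma^2M_2).$$

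We show that $\Sigma_0<0$. The second assertion then follows from Lemma 3(b), after decreasing $\delta$.

The Taylor coefficients of $K$ are nonnegative, so $K(c)\ge M_1^2+f^2c+\varphi_1(\theta)^2c^2/2$ on $[0,1]$. Hence

$$\sigma^{-2}=K(c_*)/c_*\ge f^2+\sqrt2\,M_1\varphi_1(\theta).$$

At $\theta=2$ we have $f\simeq0.022750$, $\varphi_1\simeq0.053991$, $M_1\simeq0.008491$, $M_2\simeq0.005769$ and $M_4\simeq0.006418$. These give $\sigma^2<860$. By Lemma 1, $\sigma\ge30$ implies $\theta>2$, and so $f<0.023$.

Lemma 1 and (2) give $\sigma^2\int_0^1K\ge1/2$. Also $\int_0^1K=\operatorname{Var}(\frac12\phi(z-\theta)^2)\le M_4/4$. Therefore $\chi_0\le M_4/(2M_2)<0.56$. Here we used that $M_4/M_2$ decreases in $\theta$, being the second moment of the density proportional to $t^2e^{-\theta t-t^2/2}$ on $t>0$.

The recursion gives $M_2/M_1\le2/\theta\le1$. So $f/M_2\le(f/M_1)^2\le(1+\theta)^2$, and $f\log(f/M_2)\le2\theta f\le2\varphi_1(2)$. Thus

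$$2\Sigma_0\le f\log\frac f{M_2}+(1-f)\log\chi_0+1-\chi_0\le0.108+0.977\log0.56+0.44<0.\qquad∎$$

### 4.2 Average over the disorder

The rest of Section 4 proves Theorem 2(a). We assume $\sigma\le5/2$ and condition on the history. We choose, in this order, a tolerance $\delta<\Sigma_{\rm D}/8$, a small radius $b$, and a large $k$. Then we let $N\to\infty$. Constants $C$ may depend on $\delta$ and $b$, but not on $k$. We put $\tau=e^{-N/k^2}$.

Write $x=\omega^k+sz$. Let $\mathcal T$ be the set of $x$ such that $\operatorname{hist}(\omega^1,\dots,\omega^k,z)$ is within $\delta_N$, in $W_2$, of the law of $(\Omega^1,\dots,\Omega^k)$ times $\mathcal N(0,1)$, and

$$[z^4]\le4,\qquad\max_i|z_i|\le\log N,\qquad\min_i|x_i|\ge N^{-2},\qquad|P(\phi(x)-m^k)|\le\log N .$$

If $\delta_N\to0$ slowly, then $\gamma_{\omega^k}(\mathcal T)\to1$.

We first solve $x=\mu\mathbf 1+A\phi(x)$, and restore the balance term at the end. With $g_i$ the rows of $G$ in (S7), these equations read $g_i\cdot u=y_i$, where

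$$u(x)=\frac\sigma{\sqrt N}P^\perp\phi(x),\qquad y(x)=x-\mu\mathbf 1-AP\phi(x).$$

Put $e=\omega^k-\omega^{k+1}$. On $\mathcal T$ we have

$$|u|^2=\sigma^2V+o(1),\quad\|y-sz\|\le2\eta,\quad[(y-e)^4]\le C,\quad\max_i|y_i|\le C\log N. \tag{S10}$$

Let $p_i(x)=\mathbb E\varphi_\tau(g_i\cdot u-y_i)$. For a set $I$ of rows, define the measure

$$\Lambda_I(dx)=1_{\mathcal T}(x)\prod_{i\in I}\varphi_\tau(g_i\cdot u-y_i)\prod_{i\notin I}p_i(x)\,dx ,$$

and let $Z_I$ be its mass. We drop the index when $I$ contains all rows. Thus $Z_I=\mathbb E(Z\mid g_i,\,i\in I)$. By (S10), on $\mathcal T$,

$$\prod_ip_i(x)\,dx=e^{-N(h(\chi)+O(\eta))}\gamma_{\omega^k}(dx),\qquad\text{so}\qquad\mathbb EZ=e^{-N(h(\chi)+O(\eta))}. \tag{S11}$$

Call a pair $(x,x')$ *close* if $|u-u'|\le b$. Call it *atypical* if $W_2(\operatorname{hist}(\omega^k,z,z'),\nu_0)\ge\delta$.

**Lemma 5.** *For small $b$ there is $c_2>0$ such that, for large $k$ and every $I$ missing at most $\eta^{1/4}N$ rows,*

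$$\mathbb E\Lambda_I^{\otimes2}(\text{close})\le e^{-N(\Sigma_{\rm D}-\delta)}(\mathbb EZ)^2, \tag{S12}$$

$$\mathbb EZ^2\le e^{C\eta N}(\mathbb EZ)^2,\qquad\mathbb E\Lambda^{\otimes2}(\text{atypical})\le e^{-c_2N}(\mathbb EZ)^2. \tag{S13}$$

*Proof.* The expected product of the two factors of row $i\in I$ is a bivariate Gaussian density. It equals $p_i(x)\,\varphi_\varsigma(y_i'-\alpha y_i)$, where

$$\alpha=\frac{u\cdot u'}{|u|^2+\tau^2},\qquad\varsigma^2=|u'-\alpha u|^2+\tau^2(1+\alpha^2).$$

*Close pairs.* Fix $x$. A close $x'$ has $\|\phi(x)-\phi(x')\|\le b/\sigma+o(1)$. The histograms of $x$ and $x'$ converge to a law with no atom at $0$. So their active sets differ in $o_b(1)N$ places, where $o_b(1)\to0$ as $b\to0$. We fix the active set $S'$ of $x'$, at cost $e^{o_b(1)N}$.

By (F4), we also freeze $(\alpha,\varsigma,|u'|,P\phi(x'))$ on a grid of mesh $\tau/N^2$. The cost is $(N^3/\tau)^{k+4}=e^{O(N/k)}$. The integrand in $x'$ is now a product Gaussian probability density, with variance $(1+o(1))\varsigma^2$ on $I$.

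The vector $a=P\phi(x')+\alpha P^\perp\phi(x)$ is also frozen, up to a negligible error. It satisfies

$$|(x'-a)_{S'}|^2\le|\phi(x')-a|^2=\frac N{\sigma^2}|u'-\alpha u|^2\le\frac{N\varsigma^2}{\sigma^2}.$$

A Gaussian gives a ball of fixed radius the most mass when the ball is centered at its mean. The integral over $x'$ is thus at most the probability that a chi-square variable with $|S'\cap I|$ degrees of freedom is below $(1+o(1))N/\sigma^2$. Since $\sigma^2f>1$, Chernoff's bound makes this at most $e^{-N(\zeta-O(\eta^{1/4}))}$. Integrating over $x$ and using (S11) proves (S12).

*Other pairs.* The histogram of $(\omega^k,z,z')$ is within $o(1)$ of some $\nu\in\mathcal C$ with $|\rho(\nu)|$ bounded away from $1$. By (S10), the product of the bivariate densities, divided by $\prod_ip_i(x)p_i(x')$, equals

$$\exp N\Big(-\frac12\log(1-\rho^2)-\frac{\chi\rho}{1-\rho^2}(\rho-E_\nu zz')+O(\eta)\Big).$$

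Under $\gamma_{\omega^k}^{\otimes2}$, this histogram obeys Sanov's upper bound with rate $\mathrm{KL}(\nu\|\nu_0)$. By (S11), a closed set of such $\nu$ contributes at most $(\mathbb EZ)^2e^{-N(\inf\mathcal D-C\eta)}$. By Proposition 4, $\mathcal D\ge0$. By compactness and lower semicontinuity, its infimum over the atypical $\nu$ is positive, and it does not depend on $k$. Together with (S12), this proves (S13). ∎

### 4.3 From the average to a typical sample

We first show that one equation can be added to a well-spread measure at bounded cost.

**Lemma 6.** *Let $\pi$ be a probability measure on $\mathcal T$ with $\pi^{\otimes2}(\text{close})\le e^{-N\Sigma_{\rm D}/2}$. Let $\bar u=E_\pi u$, and suppose that*

$$E_\pi e^{t\cdot(u-\bar u)}\le e^{|t|^2/(2\eta N)}\qquad\text{for all }t\in\mathbb R^N. \tag{S14}$$

*Let $\hat u$ be a unit vector with $\bar u=|\bar u|\hat u$. Let $g$ be a standard Gaussian vector and $\xi=g\cdot\hat u$. For each $j$, except with probability $O(N^{-5})$,*

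$$E_\pi\varphi_\tau(g\cdot u-y_j)\ge\exp\big(-C(1+\xi^2+E_\pi y_j^2)\big).$$

*Proof.* Every ball of radius $b/2$ in $u$-space has mass at most $e^{-N\Sigma_{\rm D}/4}$. Since $|u|\le C$, the $b/4$-neighborhood of any two-dimensional subspace has mass at most $Ce^{-N\Sigma_{\rm D}/4}$.

Let $w=u-(u\cdot\hat u)\hat u$. The event $\{|w|\ge b/4,\ y_j^2\le4E_\pi y_j^2\}$ has mass at least $1/2$. Let $\pi'$ be $\pi$ conditioned on it. Condition also on $\xi$; we may assume $|\xi|\le\log N$. Put

$$\varsigma^2=|w|^2+\tau^2,\qquad t=\frac{y_j-\xi\,u\cdot\hat u}\varsigma .$$

With $H_n$ the orthonormal Hermite polynomials, Mehler's formula gives

$$\varphi_\tau(g\cdot u-y_j)=\frac{\varphi_1(t)}\varsigma\,\ell,\qquad\ell=\sum_{n\ge0}\Big(\frac{|w|}\varsigma\Big)^nH_n(t)\,H_n\Big(\frac{g\cdot w}{|w|}\Big).$$

The prefactor satisfies the claimed bound. It remains to show that $E_{\pi'}\ell\ge1/2$.

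Write $E_{\pi'}\ell=1+\sum_{n\ge1}X_n$, where $X_n$ is the term of degree $n$. These terms are orthogonal, and

$$\mathbb EX_n^2=E_{\pi'\otimes\pi'}\big(\varrho^nH_n(t)H_n(t')\big),\qquad\varrho=\frac{w\cdot w'}{\varsigma\varsigma'}.$$

We have $|t|\le C\log N$, and $|H_n(t)|\le(1+|t|)^n$ by the three-term recursion. So pairs with $|\varrho|\le N^{-1/3}$ contribute at most $N^{-n/4}$.

By (S14), the other pairs have mass at most $Ce^{-\eta N^{1/3}/C}$. Cramér's inequality states that $|H_n(t)|\le1.09\,e^{t^2/4}$. Hence each such pair contributes at most $e^{C\log^2N}/(1-|\varrho|)$ to the sum over all $n$. Now $1-|\varrho|\ge1/C$, unless $u'$ is within $b/4$ of the span of $\hat u$ and $w$. That exception has mass at most $Ce^{-N\Sigma_{\rm D}/4}$, and on it $1-|\varrho|\ge\tau^2/C$. For large $k$, these pairs contribute $o(N^{-10})$ in total.

Thus $\sum_{n>20}X_n$ has second moment $O(N^{-5})$. The polynomial $\sum_{1\le n\le20}X_n$ has $L^2$ norm $O(N^{-1/8})$. By Gaussian hypercontractivity, its $L^{40}$ norm is of the same order. Markov's inequality completes the proof. ∎

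**Proposition 7.** *With probability at least $1-C\eta^{1/9}-o(1)$, we have $Z\ge e^{-C\eta^{1/8}N}\,\mathbb EZ$.*

*Proof. The coupling.* Let $G'$ have density $Z/\mathbb EZ$ with respect to the law of $G$. By (S13) and Jensen's inequality, its relative entropy is at most $C\eta N$. Let $q_j$ be the conditional density of its row $g_j'$ given the earlier rows, relative to the Gaussian law.

Given $G'$, treat the rows independently as follows. With probability $(1-\sqrt\eta)\min(1,1/q_j(g_j'))$, set $g_j=g_j'$. Otherwise, put $j$ in a set $\mathcal R$ and draw $g_j$ with relative density proportional to $1-(1-\sqrt\eta)\min(1,q_j)$.

Given the earlier rows of both matrices, $g_j$ is standard Gaussian. So $G$ has the correct law. Given $(G',\mathcal R)$, the rows in $\mathcal R$ are independent, with relative densities at most $\eta^{-1/2}$. The chain rule for entropy and Pinsker's inequality give $\mathbb E|\mathcal R|\le C\sqrt\eta N$. Hence $|\mathcal R|\le\eta^{1/4}N$, except with probability $C\eta^{1/4}$.

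*Removing rows.* At most $e^{\eta^{1/8}N/2}$ sets $I$ miss no more than $\eta^{1/4}N$ rows. For each of them and each $t>0$,

$$P\big(Z_I(G')\le t\,\mathbb EZ\big)=\frac{\mathbb E\big(Z_I\,1\{Z_I\le t\,\mathbb EZ\}\big)}{\mathbb EZ}\le t .$$

The two matrices agree outside $\mathcal R$. A union bound therefore shows that, w.h.p., $Z_{\mathcal R^c}(G)\ge e^{-\eta^{1/8}N}\mathbb EZ$ whenever $|\mathcal R|\le\eta^{1/4}N$. Similarly, by (S12), w.h.p. all these $I$ satisfy

$$\Lambda_I^{\otimes2}(\text{close})\le e^{-N(\Sigma_{\rm D}-\delta-\eta^{1/8})}(\mathbb EZ)^2. \tag{S15}$$

*Restoring rows.* Start from $I=\mathcal R^c$. We follow the quantity

$$\Psi(I)=\max_{t\in\mathbb R^N}\Big(\log\int e^{t\cdot u}\,d\Lambda_I-\frac{|t|^2}{2\eta N}\Big),$$

which satisfies $0\le\Psi(I)-\log Z_I\le C\eta N$. Small linear tilts are used to a related end in [19].

Let $t_*$ be a maximizer, and let $\pi$ be the probability measure proportional to $e^{t_*\cdot u}\Lambda_I$. Stationarity gives $t_*=\eta N\bar u$. Comparing $t_*$ with $t_*+t$ then gives exactly (S14). Also $\pi\le e^{C\eta N}\Lambda_I/Z_I$. So $\pi$ satisfies the hypotheses of Lemma 6 as long as (S15) holds for the current $I$ and $Z_I\ge e^{-N\Sigma_{\rm D}/16}\mathbb EZ$. We stop if either condition fails.

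When $l$ rows are missing, we add the row $j$ that minimizes $E_\pi(y_j-e_j)^2$ among them. By (S10) and the Cauchy–Schwarz inequality, this minimum is at most $C\sqrt{N/l}$. The new row has conditional relative density at most $\eta^{-1/2}$. We evaluate the new maximum at the old $t_*$ and apply Lemma 6. Except with probability $O(N^{-5})$,

$$\Psi(I\cup\{j\})\ge\Psi(I)-C\big(1+\xi_j^2+e_j^2+\sqrt{N/l}\big).$$

The conditional mean of $e^{\xi_j^2/4}$ is at most $\sqrt{2/\eta}$. So that of $\xi_j^2$ is at most $2\log(2/\eta)$. Hence $\sum\xi_j^2\le\eta^{1/8}N$, except with probability $C\eta^{1/9}$. The other terms sum to at most $C\eta^{1/8}N$. Thus $Z_I\ge e^{-C\eta^{1/8}N}\mathbb EZ$ at every step. For large $k$ the process does not stop, and all rows are restored. ∎

### 4.4 Identifying true equilibria

Call $x\in\mathcal T$ *spurious* if the equation $x^*=\mu\mathbf 1+A\phi(x^*)$ has no solution with $|x^*-x|\le N^{-3}$.

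**Lemma 8.** $\mathbb E\Lambda(\text{spurious})\le\tau^{1/3}\,\mathbb EZ$.

*Proof.* Fix $x\in\mathcal T$ with active set $S$. Give $G$ the relative density $\prod_i\varphi_\tau(g_i\cdot u-y_i)/p_i(x)$. We must bound the probability that $x$ is spurious.

The residual $\mathbf r=-x+\mu\mathbf 1+A\phi(x)=Gu-y$ has independent Gaussian entries. Their variances are at most $\tau^2$, and their means are $O(\tau^2\log N)$. The matrix $GP_x^\perp$ keeps its original law and is independent of $\mathbf r$. Except with probability $e^{-N}$, we have $|\mathbf r|\le N\tau$ and $\|A\|_{\rm op}\le N$.

Let $M=(I-A)_{SS}$. Then $Mx_S=\mu\mathbf 1_S-\mathbf r_S$. Since $\mu\ne0$, we have $|Mx_S|/|x_S|\ge1/C$. Let the columns of $U$ and $U'$ be orthonormal bases of the complements of $x_S$ and $Mx_S$ in $\mathbb R^S$. In the completed bases, $M$ is block triangular, with diagonal blocks $|Mx_S|/|x_S|$ and

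$$U'^{\top}MU=B-\sigma N^{-1/2}\,U'^{\top}GP_x^\perp U .$$

Here $B$ is determined by $\mathbf r$, and we view $\mathbb R^S$ as a subspace of $\mathbb R^N$.

The singular values of $P_x^\perp U$ are bounded below. To see this, note that the Gram matrix of $m^0,\dots,m^k$ restricted to $S^c$, divided by $N$, has a nonsingular limit on $\mathcal T$. So $|w_{S^c}|\ge c_k|w|$ on the range of $P$, for some $c_k\in(0,1)$. For such $w$, any unit $a\in\mathbb R^S$ orthogonal to $x_S$, and any real $t$,

$$|a-w-t\phi(x)|\ge\max(c_k|w|,\,1-|w|)\ge c_k/2 .$$

Now (F2) gives $\|M^{-1}\|_{\rm op}\le\tau^{-1/2}$, except with probability $N^{O(1)}\tau^{1/2}$.

Put $x^*=x+\mathbf r+A_{\cdot,S}M^{-1}\mathbf r_S$. Then $|x^*-x|\le N^{O(1)}\tau^{1/2}\le N^{-3}$. Since $\min_i|x_i|\ge N^{-2}$, the point $x^*$ has active set $S$. It therefore solves the equation. ∎

*Proof of Theorem 2(a).* By (S8), $\eta$ is exponentially small in $k$. So for large $k$, the loss $C\eta^{1/8}$ in Proposition 7 is much smaller than $\delta$, $c_2$ and $1/k^2$. Combine Proposition 7 with Lemmas 5 and 8 and Markov's inequality. With probability at least $1-C\eta^{1/9}-o(1)$, the measure $\Lambda/Z$ has the following properties:

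- spurious points have mass $o(1)$;
- atypical pairs have mass $o(1)$;
- close pairs have mass at most $e^{-N(\Sigma_{\rm D}-2\delta)}$.

Draw $\lceil2e^{N(\Sigma_{\rm D}-3\delta)}\rceil$ independent points from $\Lambda/Z$. Discard those that are spurious or close to another one. The expected fraction discarded is $o(1)$. So some outcome leaves at least $e^{N(\Sigma_{\rm D}-3\delta)}$ points, with a fraction $o(1)$ of atypical pairs. They give distinct exact solutions $x^*$.

Since $\phi$ is positively homogeneous, the point

$$\frac{x^*}{[\phi(x^*)]+\mu/\sqrt N}$$

is an equilibrium of Eq. (1). The denominator is $1+o(1)$. These equilibria are distinct, because no two of the retained points are close.

Now measure $z$ from $\omega$ rather than from $\omega^k$. This changes the histograms by $O(\eta)$. For all but a fraction $o(1)$ of the pairs, $\operatorname{hist}(z,z')$ is within $2\delta$ of $\mathcal N(0,I_2)$. For every point, $\|z\|$ is within $\delta$ of $1$. The existence of such a set does not refer to $k$, so it holds w.h.p.

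Finally, let $\delta\to0$ slowly. By Lemma 3(a), the uniform measure $\pi_{\rm eq}$ on the set satisfies $d(\pi_{\rm eq},\gamma_\omega)\to0$. Its centroid is then within $o(1)$ of $\omega$, and $E_{\pi_{\rm eq}}\mathbf v=0$. So $\pi_{\rm eq}$ is a $\delta$-state for every fixed $\delta$. Theorem 1(b) and the triangle inequality complete the proof. ∎

## 5. Dynamical mean-field theory

We prove Theorem 1(a).

### 5.1 The stationary process

Write the autocorrelation as $c_*+(1-c_*)r(t)$. Then

$$\ddot r=U'(r),\qquad r(0)=1,\qquad\dot r(0)=0,\qquad U(r)=\frac{r^2}2-\frac1\chi\int_0^rT .$$

We have $U(0)=U(1)=0$ and $U''(0)=1-\lambda>0$, and $U'$ is strictly concave on $[0,1]$. So $U>0$ on $(0,1)$, and $r$ decays exponentially. Also $U(-r)\ge U(r)$ for $r\ge0$.

We must check that $r$ is positive definite. We use a Fourier rearrangement, as in [20]. Let $\mathcal S(w)=\int(\frac12\dot w^2+U(w))\,dt$. If $w\in H^1(\mathbb R)$, $|w|\le1$ and $w(0)=1$, then

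$$\mathcal S(w)\ge\int|\dot w|\sqrt{2U(w)}\,dt\ge2\int_0^1\sqrt{2U}=\mathcal S(r).$$

Let $w$ have Fourier transform $|\hat r|$, and put $a=1/w(0)\le1$. The functions $w$ and $r$ have the same $H^1$ norm, and $\int w^n\ge\int r^n$ for $n\ge2$. Since the coefficients of $T$ are nonnegative,

$$\mathcal S(r)\le\mathcal S(aw)\le\mathcal S(ar).$$

But $\frac d{da}\mathcal S(ar)=\chi^{-1}\int r\,(aT(r)-T(ar))\,dt>0$ for $0<a<1$. Hence $a=1$, which means $\hat r\ge0$.

So the process $X(t)=\Omega+sz(t)$ exists, with $z$ of covariance $r$. It is continuously differentiable in mean square. The centered Gaussian process $H=X+\dot X-\mu$ has covariance $\sigma^2E\phi(X(t))\phi(X(t'))$.

### 5.2 Approximate trajectories

Fix equally spaced times $t_0,\dots,t_n$ spanning $[0,L]$, and a small $\tau>0$. Let $\tilde H$ be the vector $(H(t_j))_j$ plus independent $\mathcal N(0,\tau^2)$ noises, and let $p$ be its density. Take $N$ independent copies of $(\Omega,X,\tilde H)$, independent of $A$, and write $E'$ for the average over them. Let $\mathcal T'$ be the event, of probability $1-o(1)$, that their histogram at these times is within $o(1)$ of its law in $W_2$. Put

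$$Y=E'\Big(1_{\mathcal T'}\prod_i\frac{\prod_j\varphi_\tau\big(\tilde H_i(t_j)-(A\phi(X(t_j)))_i\big)}{p(\tilde H_i)}\Big).$$

The covariance identity for $H$ gives $\mathbb EY=e^{o(N)}$.

In $\mathbb EY^2$, the numerator for each neuron becomes a Gaussian density of $(\tilde H_i,\tilde H_i')$. Its covariance depends only on finitely many overlaps, and is at least $\tau^2I$. Freeze this covariance as in (F4). The factors $p$ then cancel against the law of $\tilde H$ and $\tilde H'$, and each grid point contributes $O(1)$. Hence $\mathbb EY^2\le N^{O(1)}$.

Reweight $A$ by the integrand of $Y$. Each residual $\tilde H(t_j)-A\phi(X(t_j))$ is then Gaussian, with independent entries of variance at most $\tau^2$ and a mean of norm at most $\tau+o(1)$. So configurations in which some residual has norm above $3\tau$ make an exponentially small contribution to $\mathbb EY$. By the Paley–Zygmund inequality, the quantity

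$$\inf_{\mathcal T'}\max_j\|\tilde H(t_j)-A\phi(X(t_j))\|$$

is at most $3\tau$ with probability $e^{-o(N)}$. It is an $O(N^{-1/2})$-Lipschitz function of the standardized entries of $A$. By concentration, used as in [21], it is at most $4\tau$ w.h.p.

Let $n\to\infty$ and $\tau\to0$ slowly, and interpolate linearly in time. W.h.p. we obtain a vector $a$ and a path $y(t)$ such that

$$\sup_t\|\dot y+y-\mu\mathbf 1-A\phi(y)\|=o(1),$$

and $\operatorname{hist}(a,y(t),y(t'))$ tends to the law of $(\Omega,X(t),X(t'))$, uniformly in $t,t'$.

### 5.3 True trajectories

Solve Eq. (1) from $x(0)=y(0)$. Write $x-y=\beta\mathbf 1+w$ with $[w]=0$. As long as $\|x-y\|\le1$,

$$\|\dot w\|\le C(|\beta|+\|w\|)+o(1),\qquad\dot\beta=-\sqrt N\big([\phi(x)]-1\big)+O(1).$$

The function $\beta\mapsto E\phi(X+\beta)$ equals $1$ at $0$, and has slope at least $1/C$ on $[-1,1]$. Therefore

$$\operatorname{sign}(\beta)\big([\phi(x)]-1\big)\ge|\beta|/C-\|w\|-o(1).$$

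So $|\beta|$ decreases whenever it exceeds $C\|w\|+o(1)$. It follows that $|\beta(t)|\le C\sup_{t'\le t}\|w(t')\|+o(1)$. Gronwall's inequality now gives $\sup_{t\le L}\|x-y\|=o(1)$. This proves the statement on histograms.

For independent uniform times $t,t'\in[0,L]$, we have $r(t-t')\to0$ in probability as $L\to\infty$. By Lemma 3(a), the occupation measure $\pi$ satisfies $d(\pi,\gamma_a)\to0$ as $N\to\infty$ and then $L\to\infty$. Finally, $\|E_\pi\mathbf v\|=\|x(L)-x(0)\|/L\le C/L$. Hence $\pi$ is a $\delta$-state for large $L$. ∎
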